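# Random Networks Frozen in Every Layer Contain Optimally Compact Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong lottery ticket (SLT) is a subnetwork of a random network that approximates a target without training. Otsuka et al. (2025) shrink the mask that stores an SLT by *freezing* random edges, that is, by pruning or locking them in advance. Their existence theorem leaves the first two layers unfrozen, uses a logarithmic width overhead, and does not quantify the effect of the freezing ratio. We prove that SLTs exist when every layer is frozen. Let the target have depth $L$ and width $d$, and let a fraction $s$ of the edges remain free. For targets that are wide relative to their input dimension, and at sufficiently high accuracy, depth $3L+10$ and width $O\big(d\sqrt{\log(d^L/\varepsilon)/s}\big)$ suffice. This width is optimal in $d$, $L$, $\varepsilon$ and $s$ simultaneously, and the resulting mask size does not depend on $s$. With logarithmic overhead, depth $L+6$ suffices. We also show that the earlier theorem becomes false if its exemption is simply dropped.

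## 1 Introduction

The strong lottery ticket hypothesis states that a large random network can be pruned to approximate any sufficiently smaller network (Ramanujan et al., 2020; Malach et al., 2020). A ticket is stored as a random seed and a binary *supermask*. To shorten the supermask, Otsuka et al. (2025) delete some random edges permanently and lock others into every ticket. Only the remaining free edges cost a bit each.

They prove that tickets survive this operation if the first two layers are exempt, and they leave open how freezing affects the required width. Locking is an obstacle to both questions. Standard constructions start from neurons that read a single input, and they disconnect whatever they do not use. At locking ratio $q$, however, a neuron with $d_0$ inputs can be restricted to a given input with probability at most $(1-q)^{d_0-1}$. Unused neurons also remain connected to the next layer.

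This paper gives a construction that isolates no edge. Our contributions are the following.

- We prove that SLTs exist when **all layers are frozen**, for any positive fraction $s$ of free edges (Theorem 3.1).
- We reduce the logarithmic width overhead to its square root, with explicit factor $s^{-1/2}$, at about three times the depth. A **matching lower bound** shows that the width and supermask size are optimal in the regime specified in Section 4 (Theorem 3.2).
- We show that the exemption cannot be removed at depth $L+1$ with logarithmic overhead. For $L=1$, the width must be **exponential in the input dimension** (Theorem 3.3).

## 2 Preliminaries

### 2.1 Strong Lottery Tickets in Dense Networks

Lueker (1998) showed that subset sums of $O(\log(1/\eta))$ uniform variables approximate every number in $[-1,1]$ within $\eta$. Pensia et al. (2020) deduced a logarithmic width overhead at depth $2L$, and gave a lower bound by counting masks. Burkholz (2022) reached depth $L+1$ by keeping many copies of each target neuron. Later work treats ticket sparsity (Natale et al., 2024) and quantization (Kumar & Natale, 2026). These results allow every edge to be removed.

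**Subset sums of vectors.** Becchetti et al. (2022) approximate every point of $[-1,1]^N$ using $O(N^3\log(1/\eta)\log(N/\eta))$ Gaussian vectors. Related results use Fourier analysis (Hoberg & Rothvoss, 2019; Borst et al., 2023), and we borrow that starting point. We need nearly linear dependence on $N$, for vectors whose directions are prescribed.

### 2.2 Strong Lottery Tickets in Sparse and Frozen Networks

Gadhikar et al. (2023) extended Burkholz's construction to randomly pre-pruned networks. Their width grows like $1/s$ as the density $s$ tends to zero. To our knowledge, the only existence theorem that allows locking is the following.

**Theorem 2.1 (Otsuka et al., 2025, informal).** *Let a source network have depth $L+1$ and $U[-1,1]$ parameters, and let all its layers but the first two be randomly frozen. If it is wider than a depth-$L$ target by a large enough logarithmic factor, then with high probability it contains an approximating ticket. The constant in that factor depends on the pruning and locking ratios.*

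## 3 Strong Lottery Tickets in Networks Frozen in Every Layer

This section states the results. All proofs are in Appendices A and B.

### 3.1 Setting

Write $\phi$ for the ReLU, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for an all-ones vector. Inequalities between vectors or matrices are entrywise. Depth counts weight matrices, and output layers are linear. Biases are represented by a constant input coordinate, so the source has biases only in its first layer, as in Burkholz (2022).

**Target network.** The target $f$ has weight matrices $M_1,\dots,M_L$ with entries in $[-1,1]$. Its input dimension is $d_0$, and all its dimensions are at most $d$. Put
$$\kappa=\prod_{l=1}^L\max\{1,\|M_l\|\}\le d^L .$$
Here $\|\cdot\|$ denotes either the $\ell_2$ norm or the $\ell_\infty$ norm, together with its operator norm. Either choice may be fixed throughout.

**Frozen source network.** The source has the target's input and output dimensions. Its first hidden layer has width $n_1$, and the others have width $n$. Weights are $U[-1,1]$. Each edge of layer $l$ is pruned, locked or free with probabilities $p_l$, $q_l$ and $s_l$. All weights and edge states are independent. Put
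$$p=\max_l p_l,\qquad s=\min_l s_l>0 .$$

A *ticket* $\hat f$ keeps all locked edges, no pruned edge, and any subset of the free edges. No weight is rescaled. The ticket *$\varepsilon$-approximates* $f$ if $\|\hat f(x)-f(x)\|_\infty\le\varepsilon|x|$ for every $x\in\mathbb R^{d_0}$. The *positive rule* is the mask that keeps a free edge exactly when its weight is positive.

Unless stated otherwise, constants $c,C>0$ depend only on $p$, and constants $K$ depend only on $p$ and $s$. They may change between occurrences.

### 3.2 SLT Existence

We begin with a subset-sum lemma for vectors. It covers a ball of large radius, which lets the free edges cancel the locked ones.

**Lemma 3.1 (Subset-Sum Approximation Along Prescribed Directions).** *Let $(v_e)$ be finitely many vectors in $\mathbb R^N$, and put $V^2=\sum_e|v_e|^2$. Suppose that*
$$\sum_e\min\{1,\langle\theta,v_e\rangle^2\}\ge Q\quad\text{for every unit vector }\theta .$$
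*Let $X_e\sim U[-1,1]$, and let each index be available with probability $\alpha$, all independently. Let $\eta,\delta\in(0,1/2)$, and suppose that*
$$\alpha Q\ge C_0\Big(N\log(N/\eta)+\log(1/\delta)+V\sqrt{\log(1/\delta)}\Big),$$
*where $C_0$ is a sufficiently large absolute constant. Then, with probability at least $1-\delta$, every $z$ with $|z|\le10^{-4}\alpha Q$ satisfies $\|z-\sum_{e\in I}X_ev_e\|_\infty\le\eta$ for some set $I$ of available indices.*

From now on, fix $\varepsilon,\delta\in(0,1/2)$ and an integer $T\ge1$, and put
$$\ell=\log\frac{2n(L+T)}{\delta},\qquad \Lambda=\log\frac\kappa\varepsilon+\Big(T+\frac1s\Big)\ell .$$

The next lemma realizes a whole weight matrix through a single subset-sum problem.

**Lemma 3.2 (Matrix Approximation by Three Frozen Layers).** *Consider three consecutive frozen layers with $m$ inputs and widths $n$, $n$ and at most $n$. Designate $m'$ neurons in the third layer. Fix $\eta\in(0,1/2)$ and $Z\in\mathbb R^{m'\times m}$, and suppose that*
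$$n\ge C(m+m'),\qquad n\ge K\ell,\qquad \|Z\|_F\le csn^2,\qquad sn^2\ge Cmm'\Big(\log\frac1\eta+\frac\ell s\Big).$$
*Mask the first layer by the positive rule, and call its matrix $A$. With probability at least $1-e^{-2\ell}$, the other two layers have masks with the following property. For every $u\ge0$ such that*
$$Au\ge\tfrac s{20}\|u\|_1\mathbf 1,\tag{1}$$
*the designated preactivations are within $\eta\|u\|_1$ of $Zu$ in each coordinate, and all other neurons of the third layer output zero.*

The first layer of the source has already mixed the input coordinates through its locked edges. We undo this with a decoder, under either of two conditions:

- **(I)** $T=3$ and $n_1\ge(2d_0)^{K\log(2d_0)}\,\ell$.
- **(II)** $n_1\ge K(d_0+\ell)(\kappa/\varepsilon)^{3/T}$.

**Lemma 3.3 (Decoding a Frozen Input Layer).** *Assume (I) or (II). With probability at least $1-e^{-2\ell}$, there are a first-layer mask, with output $y(x)$, and a ReLU network $\psi$ with the following properties. Both are chosen independently of the later layers.*

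1. *$|\psi(y(x))-x|\le\varepsilon|x|/(2\kappa)$ for all $x$. Under (I), $\psi(y(x))=x$.*
2. *$\psi$ has $T$ hidden layers of width at most $4n_1$ and weights in $[-1,1]$. Each column of its output matrix has at most one nonzero entry.*
3. *Every $y(x)$ satisfies (1), where $A$ is the second source layer under the positive rule.*

These lemmas give the main result.

**Theorem 3.1 (SLT Existence with Every Layer Frozen).** *Fix a target $f$, and assume (I) or (II). With probability at least $1-\delta$, the source contains a ticket that $\varepsilon$-approximates $f$, in each of the following cases:*

- **(a)** *the depth is $3(L+T)+1$ and $n\ge C(d+n_1)\sqrt{\Lambda/s}$;*
- **(b)** *the depth is $L+T+3$ and $n\ge C(d+n_1)(\Lambda+L\log n)/s$.*

### 3.3 Lower Bounds

**Theorem 3.2 (Minimum Supermask Size).** *Let $L\ge60$, $d\ge61$, $d_0\ge2$ and $\varepsilon<1/6$. Consider a frozen source of any depth and widths. Suppose that, for each scalar-output target with these parameters, it contains an $\varepsilon$-approximating ticket with probability at least $1/2$. Then its expected number of free edges is at least $c_0Ld^2\log(d^L/\varepsilon)$, where $c_0>0$ is absolute.*

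**Theorem 3.3 (Failure at Depth $L+1$).** *Let $d_0\ge2$ and $f(x)=x_1$, so that $L=1$. Let the source have one hidden layer of width $n$, with both locking ratios at least $q>0$. There is $c_q>0$ such that, for $n\ge1/c_q$, the following hold with probability at least $0.9$.*

1. *No ticket $\varepsilon$-approximates $f$ with $\varepsilon<c_q/n$.*
2. *If $n\le e^{c_qd_0}$, no ticket $\varepsilon$-approximates $f$ with $\varepsilon\le1$.*

## 4 Result Analysis

The table compares the guarantees. The last row takes $T=\lceil\log(\kappa/\varepsilon)\rceil$, which permits $n_1=K(d_0+\ell)$.

| Result | Exempt layers | Depth | Sufficient width |
|---|---|---|---|
| Otsuka et al. (2025) | first two | $L+1$ | $d$ times a logarithm, ratio dependence unspecified |
| (I), (b) | none | $L+6$ | $C(d+n_1)(\Lambda+L\log n)/s$ |
| (I), (a) | none | $3L+10$ | $C(d+n_1)\sqrt{\Lambda/s}$ |
| (II), (a) | none | $3L+O(\log(\kappa/\varepsilon))$ | $K(d+\ell)\sqrt{\ell\log(\kappa/\varepsilon)}$ |

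**Optimal width and supermask size.** Let $s_l=s$ in every layer, and take the parameter range of Theorem 3.2. Assume (I), with $d\ge n_1$ and $\log(d^L/\varepsilon)\ge\ell/s$. Then $\Lambda\le5\log(d^L/\varepsilon)$. A source of depth $3L+10$ has at most $4Lsn^2$ free edges in expectation. Theorems 3.1(a) and 3.2 therefore determine both optima:
$$\text{width }\ \Theta\Big(d\sqrt{\log(d^L/\varepsilon)/s}\Big),\qquad \text{expected supermask size }\ \Theta\big(Ld^2\log(d^L/\varepsilon)\big).$$
In this regime, freezing costs a factor $s^{-1/2}$ in width and leaves the order of the supermask size unchanged.

The constants depend only on $p$. Otsuka et al. (2025) choose the pruning ratio below the desired ticket sparsity and freeze further edges by locking. Under such a choice, $p$ stays bounded away from $1$ as $s\to0$.

**Large input dimension.** The last row of the table needs no gap between $d_0$ and $d$. For $d\ge\ell$, its overhead is at most logarithmic, even when $d_0=d$.

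## 5 Limitations

1. Condition (I) is quasi-polynomial in $d_0$. Condition (II) is linear in $d_0$, but pays for accuracy with depth or with a power of $\kappa/\varepsilon$.
2. We do not show that the term $\ell/s$ in $\Lambda$, or the term $L\log n$ in case (b), is necessary. Theorem 3.3 concerns only $L=1$.
3. The first hidden layer is narrower than the others, and the target is fixed before the source is drawn.
4. The results concern existence and give no efficient search algorithm.

## 6 Conclusion

Strong lottery tickets survive freezing in every layer. The locked input layer can be decoded, and the later locked edges can be cancelled collectively. For wide targets at high accuracy, the resulting supermask is as small as counting allows, up to a constant factor.

## Appendix A: Proofs of SLT Existence

### A.1 Conventions and Standard Estimates

By locking surplus free edges with independent coins, we may assume that $s_l=s$ in every layer. Under the positive rule, a masked weight has mean $s/4$ and variance
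$$q_l/3+s/6-s^2/16\ge(1-p)/10 .$$
If all free edges are kept, it is symmetric with variance at least $(1-p)/3$.

Call an event *likely* if it fails with probability at most $e^{-10\ell}$. Any $20n^2$ likely events hold together with probability at least $1-e^{-2\ell}$.

Besides Hoeffding's inequality, we use four standard facts. We write $\|\cdot\|_{\rm op}$ for the spectral norm.

**(F1)** Let $\xi$ have independent centered entries, each in an interval of length $2$. For a fixed matrix $M$, with probability at least $1-e^{-t}$,
$$|M\xi|\le\|M\|_F+\sqrt{2t}\,\|M\|_{\rm op}$$
(Hsu et al., 2012).

**(F2)** Let $a\in[-1,1]^m$ have independent entries with variances at least $v>0$. There are $\beta,C'>0$, depending only on $v$, with the following property. Take $k\ge C'(m+t)$ independent copies $a_j$. With probability at least $1-e^{-t}$, for every $\theta$, at least $\beta k$ copies satisfy
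$$|\langle\theta,a_j\rangle|\ge\tfrac12\big(\mathbb E\langle\theta,a\rangle^2\big)^{1/2}.$$
If $a$ is symmetric, the absolute value can be dropped.

This is the small-ball argument of Koltchinskii & Mendelson (2015). We have $\mathbb E\langle\theta,a\rangle^4=O(v^{-2})(\mathbb E\langle\theta,a\rangle^2)^2$, so Paley–Zygmund bounds the probability for one copy from below. The Vapnik–Chervonenkis inequality for unions of two half-spaces gives uniformity in $\theta$.

**(F3)** Let $W\in[-1,1]^{n_1\times d_0}$ have i.i.d. centered entries of variance $\sigma^2\ge c$, with $n_1\ge d_0+\ell$. It is likely that
$$\|W^\top W/n_1-\sigma^2I\|_{\rm op}\le C\sqrt{(d_0+\ell)/n_1}$$
(Vershynin, 2018, Theorem 4.6.1).

**(F4)** A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10).

### A.2 Proof of Lemma 3.1

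Put $R=10^{-4}\alpha Q$. Assign each available index to class $1$ or $2$ by a fair coin. Given the weights and classes, let $\mu_i$ be the law of the sum of a uniformly random subset of the vectors $X_ev_e$ in class $i$.

Let $\chi$ be the product of $N$ triangular densities on $[-\eta/2,\eta/2]$. Then $0\le\hat\chi\le1$ and $(2\pi)^{-N}\int\hat\chi=(2/\eta)^N$. Put $\rho_i=\mu_i*\chi$. It suffices to write $z=z'+z''$ with $\rho_1(z')\ne0$ and $\rho_2(z'')\ne0$.

**Step 1: high frequencies are negligible.** For real $a$, Cauchy–Schwarz gives
$$\mathbb E|\cos(X_ea/2)|\le\Big(\frac12+\frac{\sin a}{2a}\Big)^{1/2}\le1-\frac{\min\{1,a^2\}}{28}.$$
Hence $\mathbb E|\hat\mu_i(\xi)|\le e^{-\alpha Q/56}$ whenever $|\xi|\ge1$. Define
$$b_i(x)=(2\pi)^{-N}\int_{|\xi|\le1}\hat\rho_i(\xi)e^{\mathrm i\langle\xi,x\rangle}\,d\xi .$$
By Fourier inversion and Markov's inequality, with probability at least $1-\delta/4$,
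$$\sup_x|\rho_i(x)-b_i(x)|\le\frac4\delta\Big(\frac2\eta\Big)^Ne^{-\alpha Q/56}\le e^{-100R}.\tag{2}$$

**Step 2: each $b_i$ is large somewhere.** Average over the weights, the classes and the subset. By (F1), the random sum has norm above $R/2$ with probability at most $\delta/8$. So, with probability at least $1-\delta/4$, the measure $\mu_i$ gives mass at least $1/2$ to the ball of radius $R/2$.

Then $\rho_i$ has mass at least $1/2$ on the ball of radius $R$. That ball contains a point $z_i$ with $\rho_i(z_i)\ge(2R)^{-N}/2\ge2e^{-R}$. By (2), $|b_i(z_i)|\ge e^{-R}$. The rest of the proof is deterministic.

**Step 3: both are large at complementary points.** Given $|z|\le R$, put $u=z-z_1-z_2$ and $\tau=3R\ge|u|$. The entire functions $F_i(\zeta)=b_i(z_i+\zeta u)$ satisfy $|F_i(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}$. In particular, $\log|F_i|\le0$ on the real line.

Let $P_a(t)=a/(\pi(a^2+t^2))$. For an entire function bounded on a half-plane, the logarithm of its modulus is at most the Poisson integral of its boundary values. Apply this to $F_i(\zeta)e^{\mathrm i\tau\zeta}$ on $\operatorname{Im}\zeta\ge-1/2$, and to $F_i(\zeta)e^{-\mathrm i\tau\zeta}$ on $\operatorname{Im}\zeta\le0$:
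$$\log|F_i(0)|\le\frac\tau2+\int P_{1/2}(t)\log|F_i(t-\mathrm i/2)|\,dt,$$
$$\log|F_i(t-\mathrm i/2)|\le\frac\tau2+\int P_{1/2}(t-t')\log|F_i(t')|\,dt'.$$
Since $P_{1/2}*P_{1/2}=P_1$, we obtain $\int P_1\log|F_i|\ge-R-\tau=-4R$. Also $P_1(1-t)\le3P_1(t)$, so
$$\int P_1(t)\big(\log|F_1(t)|+\log|F_2(1-t)|\big)\,dt\ge-16R .$$
Both logarithms are nonpositive. Thus, for some real $t$, both $|F_1(t)|$ and $|F_2(1-t)|$ are at least $e^{-16R}$. By (2), $\rho_1(z_1+tu)\ne0$ and $\rho_2(z_2+(1-t)u)\ne0$. These two points sum to $z$. ∎

### A.3 Proof of Lemma 3.2

In the middle layer, mark each free edge as *adjustable* with probability $1/3$. Apply the positive rule to the other free edges. Define two matrices:

- $B_0$ removes every adjustable edge. Its entries are i.i.d. with mean $s/6$.
- $B_-$ keeps an adjustable edge exactly when it is negative. Its entries are i.i.d. with mean $s/12$.

Every choice of adjustable edges gives a matrix $B\ge B_-$.

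In the third layer, the designated neurons keep all free edges, giving a matrix $G\in\mathbb R^{m'\times n}$. The other neurons keep a free edge exactly when it is negative.

**Step 1: the available directions are well spread.** Let $a_j$ be the rows of $A$, viewed as column vectors, and let $g_i$ be the columns of $G$. Put $S=(\mathbb E a_1a_1^\top)^{-1/2}$. Then
$$\|S\|_{\rm op}\le C,\qquad\|S^{-1}\|_{\rm op}\le\sqrt m,\qquad|S\,\mathbb Ea_1|\le1 .$$
By (F2), there is $\beta=\beta(p)\in(0,1)$ such that the following is likely for each of the families $(Sa_j)$ and $(g_i)$. For every unit vector $\theta$, at least $\beta n$ members have inner product with $\theta$ of magnitude at least $\beta$.

This property passes to tensor products (compare Indyk & Szarek, 2010). Let $\Theta\in\mathbb R^{m'\times m}$ have $\|\Theta\|_F=1$, and let $\gamma$ be standard Gaussian in $\mathbb R^{m'}$. Paley–Zygmund gives $\mathbb P(|\Theta^\top\gamma|\ge1/2)\ge3/16$. Therefore
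$$\frac1n\sum_j\mathbb P\big(|\langle\gamma,\Theta Sa_j\rangle|\ge\beta/2\big)\ge\frac{3\beta}{16}.$$
If $|\Theta Sa_j|^2\le\beta^3/64$, the $j$th probability is at most $\beta/16$ by Chebyshev's inequality. So at least $\beta n/8$ indices have $|\Theta Sa_j|^2>\beta^3/64$. Applying the property of $(g_i)$ to each of them gives
$$\sum_{i,j}\min\{1,(g_i^\top\Theta Sa_j)^2\}\ge\beta^7n^2/512.\tag{3}$$

**Step 2: choosing $B$.** If $I$ is the set of adjustable edges kept, then
$$GBAS=GB_0AS+\sum_{(i,j)\in I}X_{ij}\,g_i(Sa_j)^\top .$$
Condition on $A$ and $G$. Apply Lemma 3.1 to the directions $g_i(Sa_j)^\top$, with $N=mm'$, $\alpha=s/3$, accuracy $\eta/m$ and failure probability $e^{-10\ell}$. By (3) we may take $Q=\beta^7n^2/512$, and $V\le Cn\sqrt{mm'}$. The hypothesis of Lemma 3.1 follows from the assumed bound on $sn^2$. Thus the sums approximate every matrix of Frobenius norm at most $c_1sn^2$, where $c_1=c_1(p)$.

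By (F1), the following bounds are likely:
$$|G\mathbf 1|\le C\sqrt{n(m'+\ell)},\qquad|SA^\top\mathbf 1|\le n+C\sqrt{n(m+\ell)}\le2n,$$
$$\|G(B_0-\mathbb EB_0)AS\|_F\le CV\sqrt\ell .$$
Since $\mathbb EB_0=(s/6)\mathbf 1\mathbf 1^\top$, they imply
$$\|GB_0AS\|_F\le Csn^{3/2}\sqrt{m'+\ell}+Cn\sqrt{mm'\ell}\le c_1sn^2/2 .$$
Also $\|ZS\|_F\le c_1sn^2/2$. Lemma 3.1 covers the whole ball at once, so we may choose $I$ to approximate the random matrix $ZS-GB_0AS$.

Each row of $(GBA-Z)S$ then has norm at most $\eta/\sqrt m$. Hence every entry of $GBA-Z$ has magnitude at most $\eta$. We choose $I$ by a fixed rule that does not look at the undesignated rows of the third layer.

**Step 3: the first two layers act linearly.** Let $u\ge0$ satisfy (1). Then $Au\ge0$ and $\mathbf 1^\top Au\ge sn\|u\|_1/20$. By Hoeffding's inequality, each entry of $(B_--\mathbb EB_-)A$ is likely at most $C\sqrt{n\ell}$ in magnitude. Since $n\ge K\ell$,
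$$BAu\ge B_-Au\ge\Big(\frac{s^2n}{240}-C\sqrt{n\ell}\Big)\|u\|_1\mathbf 1\ge\frac{s^2n}{480}\|u\|_1\mathbf 1 .$$
Both ReLU layers therefore act as the identity. The designated preactivations equal $GBAu$, as required.

**Step 4: the other neurons are silent.** An undesignated row $r$ is independent of $BA$, and its entries have mean $-s/4$. Entries of $BA$ have magnitude at most $n$. So each entry of $(r-\mathbb Er)^\top BA$ is likely at most $Cn^{3/2}\sqrt\ell$ in magnitude. Using $n\ge K\ell$ again,
$$r^\top BAu\le\Big(-\frac{s^3n^2}{1920}+Cn^{3/2}\sqrt\ell\Big)\|u\|_1\le0 .\qquad∎$$

### A.4 Proof of Lemma 3.3

Write $W$ for the masked first-layer matrix and $w_i$ for its rows, so that $y=\phi(Wx)$.

#### Exact decoding under (I)

A full-rank set of active neurons determines $x$ linearly, a fact used for local reconstruction by Haider et al. (2023). We use the free edges to create few such sets that together serve every input. We then combine their answers in three layers.

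**Bundles.** Take an integer $k=Kd_0\ge10$, with $K$ large, and put
$$t=\sqrt{2\log(4k)},\qquad\nu=\lceil512t^2/s^2\rceil,\qquad j_0=\min\{d_0,\lceil4t\sqrt{2\nu}\rceil\}.$$
Both $\nu$ and $j_0$ are at most $K\log(2d_0)$. A *label* is a set $J$ of $j_0$ input coordinates together with signs $(\omega_j)_{j\in J}$. A *bundle* with this label is built as follows.

1. Extend $\omega$ to all coordinates by independent fair signs.
2. Scan fresh neurons until $k$ are found whose edges from all $j\in J$ are free and have weights $X_j$ with $\omega_jX_j\ge1/2$.
3. In these neurons, keep a free edge from coordinate $j$ exactly when its weight has sign $\omega_j$.

Given $\omega$, the $k$ rows are i.i.d., with independent entries of variance at least $c$. By (F2), with probability at least $3/4$ their matrix has smallest singular value at least $1$. Discard the bundle otherwise.

**A bundle can be entirely active.** Fix a unit vector $x$. Use the label given by its $j_0$ largest coordinates in magnitude and their signs. Put $a=\|x_J\|_1$ and $b=|x_{J^c}|$, so that $a+b\ge1$. This splitting follows Montgomery-Smith (1990).

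Given $\omega$, Hoeffding's inequality shows that, with probability at least $3/4$, all $k$ rows satisfy
$$\langle w_i,x\rangle\ge\frac a2+\frac s4\sum_{j\notin J}\omega_jx_j-tb.\tag{4}$$

Suppose first that $a\ge4tb$. The signed sum is nonnegative with probability at least $1/2$. The right side of (4) is then at least $a/4\ge1/5$.

Suppose instead that $a<4tb$. Every coordinate outside $J$ has magnitude at most $a/j_0\le b/\sqrt{2\nu}$. We can therefore greedily partition $J^c$ into $\nu$ groups, each of squared norm at least $b^2/(2\nu)$. By Paley–Zygmund and symmetry, a group's signed sum is at least half its norm with probability at least $3/32$. If this happens in every group, the total is at least $b\sqrt{\nu/8}\ge8tb/s$. The right side of (4) is then at least $a/2+tb\ge1/2$.

In both cases, with probability at least $\frac12(3/32)^\nu\ge(2d_0)^{-K}$, the bundle is retained and all its preactivations at $x$ are at least $1/5$.

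**Covering all inputs.** Take a $1/(10\sqrt{d_0})$-net of the unit sphere with at most $(30\sqrt{d_0})^{d_0}$ points. For each of the at most $(2d_0)^{j_0}$ labels, build $(2d_0)^K$ independent bundles, with a larger $K$. Every row has norm at most $\sqrt{d_0}$. A union bound over the net shows that, with probability at least $3/4$,
$$\text{every }x\text{ has a retained bundle in which all }y_i(x)\ge|x|/10.\tag{5}$$

The expected number of neurons scanned per bundle is $k(4/s)^{j_0}$. By Markov's inequality, a pool of $r=\lceil(2d_0)^{K\log(2d_0)}\rceil$ neurons yields (5) with probability at least $1/2$.

Condition (I) provides $\lceil15\ell\rceil$ disjoint pools, so it is likely that one succeeds. Use the retained bundles of the first successful pool. In all other neurons, keep every free edge.

**The decoder.** Let $Y$ be the sum of the $y_i$ over all bundles used. By (5), $|x|\le Y\le r\sqrt{d_0}|x|$. Put $\tau=1/(10rd_0)$. Number the bundles, and let $W_h$ and $y_{(h)}$ be the matrix and the output of bundle $h$. Define
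$$\pi_h=\phi\Big(Y-\tau^{-1}\sum_{i\in\text{bundle }h}\phi(\tau Y-y_i)\Big),\qquad\Pi_h=\sum_{h'\le h}\pi_{h'},\qquad x^{(h)}=W_h^\dagger y_{(h)},$$
with $\Pi_0=0$.

If $\pi_h>0$, every neuron of bundle $h$ is active, so $x^{(h)}=x$. The bundle in (5) has $\pi_h=Y\ge|x|$. Consequently, for each coordinate $j$ and either sign,
$$\sum_h\Big[\phi\big(\pm x^{(h)}_j-\Pi_{h-1}\big)-\phi\big(\pm x^{(h)}_j-\Pi_h\big)\Big]=\phi(\pm x_j).\tag{6}$$
Indeed, terms with $\pi_h=0$ vanish whatever $x^{(h)}$ is. We may thus replace every $x^{(h)}$ by $x$. The sum then telescopes, and its final term is zero. Subtracting the two versions of (6) gives $x_j$.

The first hidden layer of $\psi$ holds $\tau^{-1}$ duplicates of each $\phi(\tau Y-y_i)$. The second holds the $\pi_h$. Both also carry the needed $y_i$ forward. The third holds the ReLU terms of (6). All weights lie in $[-1,1]$, since $\|W_h^\dagger\|_{\rm op}\le1$. The width is at most $11r^2d_0\le n_1$. This proves claims 1 and 2 under (I).

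#### Iterative decoding under (II)

Keep all free edges, and let $\sigma^2$ be the entry variance. Put $d_*=d_0+\ell$ and $\lambda=n_1/d_*$. We show that, on three likely events,
$$\sup_z\Big\|\frac1{\sigma^2n_1}\sum_i\big(1+\operatorname{sgn}\langle w_i,z\rangle\big)w_iw_i^\top-I\Big\|_{\rm op}\le C\lambda^{-1/3},\tag{7}$$
where $\operatorname{sgn}0=0$. Fact (F3) handles the part without signs.

For the signed part, it suffices to bound the quadratic form on a $1/4$-net of at most $9^{d_0}$ unit vectors $v$. Put $Y_i=\langle w_i,v\rangle^2$ and $\tau=4\log\lambda$. From $\mathbb P(Y_i>t)\le2e^{-t/2}$ we get
$$\mathbb E\exp\big(Y_i1_{\{Y_i>\tau\}}/4\big)\le1+4/\lambda .$$
So it is likely that $\sum_iY_i1_{\{Y_i>\tau\}}\le Cd_*$ throughout the net.

For the terms with $Y_i\le\tau$, multiply the rows by independent fair signs, which preserves their law. Condition on the original rows. As $z$ varies, the vector $(\operatorname{sgn}\langle w_i,z\rangle)_i$ takes at most $(2en_1/d_0)^{d_0}\le(2e\lambda)^{d_*}$ values, by the face count for hyperplane arrangements. Hoeffding's inequality and a union bound make it likely that all the truncated signed sums have magnitude at most $C\tau\sqrt{n_1d_*\log\lambda}$. Dividing by $\sigma^2n_1$ proves (7).

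Now run the GLM-tron iteration of Kakade et al. (2011):
$$x^{(0)}=0,\qquad x^{(t+1)}=x^{(t)}+\frac2{\sigma^2n_1}W^\top\big(y-\phi(Wx^{(t)})\big).$$
For real $a,b$,
$$\phi(a)-\phi(b)=\frac{a-b}2\int_0^1\big(1+\operatorname{sgn}(b+\theta(a-b))\big)\,d\theta .$$
Integrating (7) along the segment from $x^{(t)}$ to $x$ therefore gives $|x^{(t+1)}-x|\le C\lambda^{-1/3}|x^{(t)}-x|$. By (II), $|x^{(T)}-x|\le\varepsilon|x|/(2\kappa)$.

Hidden layer $t$ of $\psi$ holds $y$, $\phi(x^{(t)})$, $\phi(-x^{(t)})$ and $\phi(Wx^{(t)})$. Its width is at most $4n_1$. Its weights lie in $[-1,1]$ because $2d_0\le\sigma^2n_1$. The output is $\phi(x^{(T)})-\phi(-x^{(T)})$. This proves claims 1 and 2 under (II).

#### Proof of claim 3

In both cases, $W$ differs in at most $cn_1/d_0$ rows from the matrix that keeps every free edge. Here $c$ can be made as small as we wish by enlarging $K$ in (I). Apply (F3) and the one-sided form of (F2) to the latter matrix. It follows that
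$$\|W\|_{\rm op}\le C\sqrt{n_1},\qquad\|y(x)\|_1\ge cn_1|x|\quad\text{for all }x .$$

Condition on $W$. For a row $a$ of $A$, consider
$$\Phi(a)=\sup_{|x|\le1}\sum_j(s/4-a_j)\,\phi(\langle w_j,x\rangle).$$
Symmetrization and the Rademacher contraction inequality give $\mathbb E\Phi\le2\|W\|_F\le2\sqrt{n_1d_0}$. The function $\Phi$ is convex and $\|W\|_{\rm op}$-Lipschitz. By (F4), it is likely that $\Phi(a)\le C\sqrt{n_1(d_0+\ell)}$. Since $n_1\ge K(d_0+\ell)$, every row satisfies
$$\langle a,y(x)\rangle\ge\tfrac s4\|y(x)\|_1-C\sqrt{n_1(d_0+\ell)}\,|x|\ge\tfrac s{20}\|y(x)\|_1 .\qquad∎$$

### A.5 Proof of Theorem 3.1

Apply Lemma 3.3, and put $D=4(d+n_1)$ and $H=L+T$. Merge the output matrix of $\psi$ with $M_1$. By claim 2, $f\circ\psi$ is then a network with matrices $E_1,\dots,E_H$ whose entries lie in $[-1,1]$. Pad its hidden layers with zero neurons to width $D$.

Let $h_t$ be the output of its $t$th layer on input $h_0=y(x)$. By claim 1, $\|h_H-f(x)\|_\infty\le\varepsilon|x|/2$. It remains to approximate $h_H$ within $\varepsilon|x|/2$. Note that $\|y\|_1\le D^2|x|$.

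**Case (a).** We apply Lemma 3.2 once for each $E_t$. To maintain (1), each hidden stage also carries $D$ *anchor* neurons with large positive values. Put
$$\lambda_t=\max\{1,\|E_t\|\},\qquad U_t=\lambda_1\cdots\lambda_t\|y\|_1 .$$
Then $\|h_t\|\le U_t$ and $U_H\le\kappa D^{T+3}|x|$. Prescribe
$$Z_1=\begin{pmatrix}E_1\\(48\lambda_1/s)\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad Z_t=\begin{pmatrix}E_t&0\\0&(\lambda_t/D)\mathbf 1\mathbf 1^\top\end{pmatrix}\ \ (1<t<H),\qquad Z_H=\begin{pmatrix}E_H&0\end{pmatrix}.$$
These matrices do not depend on any source layer after the first. With them, the exact state is $u_t^*=(h_t,(48U_t/s)\mathbf 1)$ for $1\le t<H$, and $u_H^*=h_H$. Also $\|Z_t\|\le\lambda_t$ for $t\ge2$, and $\|Z_t\|_F\le49D^2/s$ for all $t$.

Set
$$\gamma=\frac{\varepsilon}{2H\kappa D^{T+3}},\qquad\eta=\frac{s\gamma}{102D^2}.$$
Then $\log(1/\eta)+\ell/s\le C\Lambda$, and $m,m'\le2D$ at every stage. The width assumption in (a) thus gives all the hypotheses of Lemma 3.2. Since $D\ge K\ell$, it is also likely that each row of the next stage's matrix $A$ has sum at least $sD/8$ over the anchor columns.

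Let $u_t$ be the actual output of the designated neurons at stage $t$, with $u_0=u_0^*=y$. We prove by induction that $\|u_t-u_t^*\|\le t\gamma U_t$. For $t<H$, we also prove that $u_t$ satisfies (1) and that $\|u_t\|_1\le51DU_t/s$. For $t=0$, this follows from claim 3 of Lemma 3.3.

Assume these statements for $t-1$. By Lemma 3.2, the undesignated neurons of stage $t$ output zero, so their outgoing locked edges contribute nothing. Since $\phi$ is $1$-Lipschitz,
$$\|u_t-u_t^*\|\le(t-1)\gamma U_t+2D\eta\cdot\frac{51DU_{t-1}}s\le t\gamma U_t .$$
For $t<H$, each anchor is therefore within $U_t$ of $48U_t/s$, and each other coordinate lies in $[0,2U_t]$. Hence $\|u_t\|_1\le51DU_t/s$, and
$$Au_t\ge\Big(\frac{48}s\cdot\frac{sD}8-D-2D\Big)U_t\mathbf 1=3DU_t\mathbf 1\ge\frac s{20}\|u_t\|_1\mathbf 1 .$$
This completes the induction.

The final error is at most $H\gamma U_H\le\varepsilon|x|/2$. The depth is $1+3H$, and the failure probability is at most $(2H+1)e^{-2\ell}\le\delta$.

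**Case (b).** Put $\eta=\varepsilon/(2Hn^{H+2})$ and $k=\lfloor cn/D\rfloor$, with $c$ small. The width assumption gives
$$k\ge\frac Cs\Big(\log\frac1\eta+\frac\ell s\Big).\tag{8}$$
Apply Lemma 3.2 once, with $m=n_1$ and $m'=Dk$, and let $Z$ repeat each row of $E_1$ exactly $k$ times. Its hypotheses follow from (8) and $\|Z\|_F\le n$. Source layer $4$ now holds $k$ approximate copies of each coordinate of $h_1$, and its other neurons output zero.

From here we use the copying scheme of Burkholz (2022). Partition each later hidden layer into $D$ groups of size at least $k$, one for each coordinate. Consider the $k'\ge k$ edges from one group into one neuron of the next layer.

By Hoeffding's inequality, their locked weights likely have a sum of magnitude at most $C\sqrt{k'\ell}$. Apply Lemma 3.1 with $N=1$, $v_e=1$, $Q=k'$ and $\alpha=s$. By (8), it is likely that the free weights approximate within $\eta$ every number of magnitude at most
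$$10^{-4}sk'\ge1+C\sqrt{k'\ell}.$$
So the retained weights can be made to sum to the required entry of $E_t$, within $\eta$.

Let $e_t$ be the largest error of a copy of a coordinate of $h_t$. Then
$$e_t\le ne_{t-1}+\eta\|h_{t-1}\|_1,\qquad\|h_t\|_1\le n^{t+2}|x| .$$
Hence $e_H\le H\eta n^{H+1}|x|\le\varepsilon|x|/2$. The depth is $H+3$, and the failure probability is at most $(H+1)e^{-2\ell}\le\delta$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.2

We count masks, as in Pensia et al. (2020), and use Theorem 2.1 of Ou & Bölcskei (2024). Consider the scalar ReLU networks on $[0,1]$ of width at most $w\ge60$ and depth at most $L\ge60$, with weights and biases in $[-1,1]$. That theorem states that, for $\varepsilon'<1/2$, the logarithm of their $\varepsilon'$-covering number in the uniform norm is $\Omega(w^2L\log((w+1)^L/\varepsilon'))$.

Take $w=d-1$ and $\varepsilon'=3\varepsilon$. Each such network is one of our targets restricted to $x=(t,1,0,\dots,0)$. One extra neuron per layer carries the constant, and the identity $z=\phi(z)-\phi(-z)$ pads the depth.

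A largest $3\varepsilon$-separated family $\mathcal P$ is a $3\varepsilon$-cover, so $\log|\mathcal P|=\Omega(Ld^2\log(d^L/\varepsilon))$. Constant functions show that $|\mathcal P|\ge4$. Since $|x|\le\sqrt2$ on this segment, a ticket approximates at most one member of $\mathcal P$.

Let $F$ be the number of free edges. Taking expectations and using the independence of the edge states,
$$|\mathcal P|/2\le\mathbb E\,2^F=\prod_e\big(1+\mathbb P(e\text{ is free})\big)\le e^{\mathbb EF}.$$
Thus $\mathbb EF\ge\frac12\log|\mathcal P|$. ∎

### B.2 Proof of Theorem 3.3

Write a ticket as $\hat f(x)=\sum_ia_i\phi(\langle w_i,x\rangle)$, and suppose that it $\varepsilon$-approximates $f$. In this proof, constants depend only on $q$. All events below are independent of the choice of mask.

**Claim 1.** Restrict to the line $x=(t,1,0,\dots,0)$. Let $X_{j1},X_{j2}$ be the first two unmasked weights of neuron $j$. Under any mask, this neuron can have a breakpoint only at $0$ or at $t_j=-X_{j2}/X_{j1}$. The density of $t_j$ is at most $1/4$.

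Call a neuron *rigid* if these two edges and its output edge are locked and have weights of magnitude at least $1/2$. This has probability between $q^3/8$ and $1/8$. For $n\ge1/c_q$, a rigid neuron exists with probability at least $0.99$. Let $i$ be the first one. Then $1/2\le|t_i|\le2$.

Given $i$ and $t_i$, each other $t_j$ has density at most $2/7$. With probability at least $0.99$, none lies within $\Delta=1/(100n)$ of $t_i$. The second difference of $\hat f$ at $t_i$ with step $\Delta$ then has magnitude at least $\Delta/4$. That of $f$ is zero, and $|x|\le3$ at the three points involved. Hence $12\varepsilon\ge\Delta/4$.

**Claim 2.** Fix two neurons and an input coordinate. With probability at least $q^2/8$, both edges from that coordinate are locked, have magnitude at least $1/2$, and have equal signs. The same holds for opposite signs.

By Chernoff bounds and $1/c_q\le n\le e^{c_qd_0}$, both of the following hold with probability at least $0.95$:

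- every pair of neurons has at least $q^2d_0/16$ coordinates of each kind;
- at least $qn/4$ output edges are locked and have magnitude at least $1/2$.

Put $v_i=w_i/|w_i|$ and $b_i=a_i|w_i|$. Since $|w_i|\le\sqrt{d_0}$, every mask satisfies $|v_i\pm v_j|^2\ge q^2/16$ for $i\ne j$. Thus
$$|\langle v_i,v_j\rangle|\le1-q^2/32\quad(i\ne j),\qquad|b|^2\ge cnd_0 .$$

The target is odd, so $\sum_ib_i|\langle v_i,x\rangle|=\hat f(x)+\hat f(-x)$ has magnitude at most $2\varepsilon|x|$. Take $x$ standard Gaussian. The arc-cosine kernel formula (Cho & Saul, 2009) gives
$$4\varepsilon^2d_0\ge\sum_{i,j}b_ib_j\,\Gamma(\langle v_i,v_j\rangle),\qquad\Gamma(t)=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big).$$
Since $\Gamma''(t)=\frac2\pi(1-t^2)^{-1/2}$, we have $\Gamma(t)=\sum_{k\ge0}\gamma_kt^{2k}$, with $\gamma_0>0$ and $\gamma_k\ge ck^{-5/2}$ for $k\ge1$.

We finish with the standard argument on entrywise powers of a Gram matrix. Each matrix $(\langle v_i,v_j\rangle^{2k})_{ij}$ is positive semidefinite. For $k=\lceil16q^{-2}\log(2n)\rceil$, its off-diagonal entries are at most $1/(2n)$, so its eigenvalues are at least $1/2$. Keeping only this term gives
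$$4\varepsilon^2d_0\ge\gamma_k|b|^2/2\ge\frac{c\,nd_0}{\log^{5/2}(2n)}.$$
For $n\ge1/c_q$ with $c_q$ small enough, this forces $\varepsilon>1$. ∎
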